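# Exact continuous-time control synthesis under nested signal temporal logic specifications with commensurate punctual bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control synthesis under bounded-time signal temporal logic (STL) specifications with closed predicates. Yu, Tan, and Dimarogonas proved that a barrier-based controller is sound for nested formulas, after a conservative rewriting and provided that its online program stays feasible. We obtain a necessary and sufficient condition with neither the rewriting nor the feasibility hypothesis. We assume bounded Lipschitz dynamics with a compact input set and convex velocity sets. We also assume that the nonzero bounds of the punctual intervals $[a,a]$ have rational ratios. All other time bounds and the nesting are unrestricted. By folding time into parallel copies of the system, we recover the satisfying set exactly from one finite-dimensional Hamilton–Jacobi–Bellman equation. The associated online program has a single Lipschitz barrier and is always feasible. For single integrators with convex inputs and predicates, polygonal trajectories with an a priori bounded number of segments suffice. With rational polyhedral data, the satisfying set is then a computable finite union of polyhedra, so synthesis is decidable without a robustness margin. Two punctual bounds with irrational ratio can make this set non-semialgebraic.

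## I. Introduction

Signal temporal logic [1] describes timed tasks for systems that evolve in continuous time. Much of its expressive power comes from nesting. Nested operators express recurring visits and responses with deadlines, and punctual operators such as $\mathsf F_{[1,1]}$ express exact delays. The control synthesis problem asks from which initial states such a task can be fulfilled, and by which inputs.

Control barrier functions (CBFs) were applied to non-nested formulas in [2], and reachable sets were related to temporal operators in [3]. Yu, Tan, and Dimarogonas [4] combined the two ideas in the signal temporal logic tree (sTLT). Their main theorem [4, Theorem 3] guarantees a nested formula if the initial state lies in the root set of the tree and an online CBF program remains feasible. This condition is only sufficient. "Until", and disjunction under "always", are first replaced by stronger formulas, and the tree can reject satisfying trajectories even after that step (Example 1).

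Subsequent work has addressed parts of this gap. Peng et al. [5] give sufficient conditions under disturbances. Rousseas and Dimarogonas [6] state necessary and sufficient conditions for a trajectory to satisfy a nested formula. They use value functions of the individual predicates, together with timing parameters whose number is left free. Value decompositions for certain timed tasks appear in [7], and the auxiliary dynamics of [8] encode temporal operators up to a regularization error. Among planners that use polygonal paths [9], [10], the encoding of [10] is complete for robustly satisfying polygonal signals once the number of segments is large enough. For polyhedral systems, Benerecetti, Faella, and Mogavero [11] compute exact satisfying sets for logics without time bounds.

We treat all bounded-time formulas over closed predicates whose punctual bounds are commensurate, for deterministic systems satisfying Assumption 1 below. Our contributions are as follows.

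1. We give a notion of time coding that is equivalent to the formula (Theorem 1).
2. We construct a root set, from one Hamilton–Jacobi–Bellman (HJB) equation, that equals the satisfying set. The online program is always feasible. Over all codings whose barrier is initially nonnegative, it admits exactly the satisfying trajectories (Theorem 2).
3. For single integrators with convex inputs and predicates, we bound the number of segments needed. This gives an exact decision procedure for rational polyhedral or convex semialgebraic data (Theorem 3).
4. We show that commensurability is necessary for this finite description (Theorem 4).

Several ingredients are borrowed. Cutting bounded time into parallel unit intervals is used in time-bounded verification [12] and in optimal control with delays [13]. That non-punctual operators need only finitely many witnesses goes back to [14], and the rewriting of "until" is used in monitoring [15]. One auxiliary lower bound per subformula is a known device in discrete time; see [16]. Our barrier is a control barrier–value function in the spirit of [17]. Incommensurable delays are known to cause undecidability for Boolean signals [18].

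Sec. II fixes the setting. Sec. III develops the codings, the root set, and the controller. Sec. IV treats single integrators and the two lower bounds, and Sec. V concludes.

## II. Preliminaries and Problem Formulation

**Notation.** For $r\in\mathbb R$, put $\langle r\rangle=\min\{1,\max\{0,r\}\}$ and $r^-=\max\{0,-r\}$. Trajectories are written in boldface. An inequality in square brackets denotes the corresponding proposition.

We consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$
with measurable inputs. Each predicate $\mu$ is the condition $g_\mu(x)\ge0$.

**Assumption 1.** The set $U$ is compact, $f$ is bounded and Lipschitz on $\mathbb R^n\times U$, every set $f(x,U)$ is convex, and every $g_\mu$ is Lipschitz.

Control-affine systems with convex $U$ have convex velocity sets. Every nonempty closed set $S$ is described by the Lipschitz function $-\mathrm{dist}(\cdot,S)$. Hence the single integrator and the unicycle of [4] are covered. If $f$ is only locally Lipschitz and the trajectories of interest stay in a bounded set, one can multiply $f$ by a cutoff function.

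### A. Signal temporal logic

Formulas are given by
$$\varphi::=\mu\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid\varphi_1\mathsf U_{[a,b]}\varphi_2\mid\mathsf F_{[a,b]}\varphi\mid\mathsf G_{[a,b]}\varphi,$$
with real $0\le a\le b<\infty$. We regard $\top$ as a predicate. As in Step 2 of the construction in [4], a negated predicate is read as the closed condition $-g_\mu\ge0$.

The formula $\mathsf F_{[a,b]}\varphi$ (respectively $\mathsf G_{[a,b]}\varphi$) holds at $t$ if $\varphi$ holds at some (respectively every) point of $[t+a,t+b]$. The formula $\varphi_1\mathsf U_{[a,b]}\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'\in[t+a,t+b]$ and $\varphi_1$ holds on $[t,t']$.

A trajectory *satisfies* $\varphi$ if $\varphi$ holds at time $0$. It does so *with margin* $\eta$ if this remains true when every $g_\mu$ is replaced by $g_\mu-\eta$. The satisfying set $\mathbb S_\varphi$ consists of the initial states of the satisfying trajectories.

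Let $|\varphi|$ be the number of predicates and operators in $\varphi$. Its horizon $\mathrm{hor}(\varphi)$ is the largest sum of upper bounds $b$ along a chain of nested operators.

**Definition 1.** A formula is *commensurate* if there is $\delta>0$ such that $a$ is an integer multiple of $\delta$ for each of its punctual intervals $[a,a]$.

Intervals with $a<b$ are unrestricted. Every formula with rational bounds is commensurate, as is every formula with at most one distinct punctual interval.

For a commensurate $\varphi$, we rescale time so that $\delta=1$ and put
$$H=\mathrm{hor}(\varphi),\qquad N=\lfloor H\rfloor+1 .$$
We fix $L\ge1$ such that every $t\mapsto g_\mu(\boldsymbol x(t))$ is $L$-Lipschitz along every trajectory.

### B. Trajectories and value functions

We use two classical results.

**Lemma 1** ([19]). *Under Assumption 1, the trajectories of (1) on a compact time interval with a given initial state form a compact set in the uniform norm.*

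**Lemma 2** ([20, Secs. 10.2–10.3]). *Let $\dot z=F(z,w)$, with $w$ in a compact set, and let $F,\ell,\Psi$ be bounded and Lipschitz. Define*
$$W(z,s)=\inf_{w(\cdot)}\Big\{\int_s^1\ell(z(r),w(r))\,dr+\Psi(z(1))\Big\},\qquad z(s)=z .$$
*Then $W$ is bounded and Lipschitz. It is the unique bounded uniformly continuous viscosity solution of*
$$\partial_sW+\min_w\{\nabla_zW\cdot F(z,w)+\ell(z,w)\}=0,\qquad W(\cdot,1)=\Psi. \tag{2}$$

### C. Problem formulation

**Problem 1.** Given (1) and a commensurate formula $\varphi$, determine $\mathbb S_\varphi$. For each $x_0\in\mathbb S_\varphi$, give a feasible online program that enforces $\varphi$.

**Example 1.** Let $\dot x=u$ with $|u|\le1$, and let
$$\varphi=\mathsf G_{[0,2]}\mathsf F_{[0,1]}[x\ge\tfrac14]\ \wedge\ \mathsf G_{[0,2]}\mathsf F_{[0,1]}[x\le-\tfrac14].$$
A triangle wave of period $1$ between $\pm\frac14$ satisfies $\varphi$. In the sTLT semantics of [4], however, an "eventually" node translates the whole interval of its parent by one common amount. Each predicate must then hold throughout $[1,2]$, so no trajectory satisfies the tree. This formula is already in the "desired form" of [4]. The converse implication in [4, Theorem 1] therefore fails, and an exact method needs a different coding.

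## III. Solving the Control Synthesis Problem

Throughout this section, Assumption 1 holds and $\varphi$ is commensurate, except in Remark 1. We first remove all time bounds from the operators of $\varphi$. We then express the resulting formula by differential inequalities, from which we build the root set and the barrier.

### A. Folding an STL formula

The *sheets* of a signal $\boldsymbol x$ are
$$\xi_k(s)=\boldsymbol x(k+s),\qquad s\in[0,1],\quad k=0,\dots,N-1.$$
An integer delay only changes the sheet. For instance, $\mathsf G_{[0,1]}(\mu_1\vee\mathsf F_{[1,1]}\mu_2)$ says that, for every $s$, either $\xi_0(s)$ satisfies $\mu_1$ or $\xi_1(s)$ satisfies $\mu_2$.

**Definition 2.** An *untimed formula* with parameters $\lambda\in\Lambda=[-1,N]^q$ is built from atoms by $\wedge,\vee,\mathsf G,\mathsf U$. Each atom $\pi$ is a condition $\gamma_\pi\ge0$ of one of two kinds:

- a *state atom* $\mu^k$, with $\gamma_\pi=g_\mu(\xi_k)$;
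- an *affine atom*, with $\gamma_\pi$ affine in $(s,\lambda)$ and of slope $0$ or $\pm1$ in $s$.

The affine atoms include $\top$ and $\bot$. Given closed truth sets $E_\pi\subseteq[0,1]$ for the atoms, interpret $\wedge,\vee$ by intersection and union, and put
$$E_{\mathsf GA}=\{s:[s,1]\subseteq E_A\},\qquad E_{A\mathsf UB}=\{s:\exists s'\in[s,1]\cap E_B,\ [s,s']\subseteq E_A\}.$$
All these sets are closed. A formula $A$ *holds* if $0\in E_A$.

The *nodes* of an untimed formula are its distinct atoms and its distinct subformulas of the form $\mathsf GA$ or $A\mathsf UB$. We count every $\mu^k$ as a node and write $m$ for the number of nodes.

Let $w_0$ be the smallest positive number among $1$, the lengths $b-a$ of the intervals of $\varphi$, and the lower bounds $a$ of its "until" operators. Put $R=\lceil N/w_0\rceil$.

**Lemma 3 (Folding).** *From $\varphi$ one can construct an untimed formula $\Phi$, with $q=O(|\varphi|R)$ and $m=O(|\varphi|NR)$, such that a continuous signal satisfies $\varphi$ if and only if $\Phi$ holds on its sheets for some $\lambda\in\Lambda$.*

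*Proof.* For compact sets $D,D_1,D_2\subseteq[0,H]$, define
$$\begin{aligned}
\mathsf F_{[a,b]}D&=\{t\ge0:[t+a,t+b]\cap D\ne\emptyset\},\\
\mathsf G_{[a,b]}D&=\{t\ge0:[t+a,t+b]\subseteq D\},\\
D_1\mathsf UD_2&=\{t\ge0:\exists t'\ge t,\ t'\in D_2,\ [t,t']\subseteq D_1\}.
\end{aligned}$$
These are again compact subsets of $[0,H]$. The bounded "until" corresponds to the set
$$\mathsf F_{[a,b]}D_2\ \cap\ \mathsf G_{[0,a]}(D_1\mathsf UD_2). \tag{3}$$
Indeed, a witness for the bounded "until" at $t$ places $t$ in (3). Conversely, let $t$ belong to (3). Take $t_1\in[t+a,t+b]\cap D_2$ and a witness $t_2$ for $t+a\in D_1\mathsf UD_2$. Since $[t,t+a]\subseteq D_1$, the time $\min\{t_1,t_2\}$ is a witness at $t$.

Start from $D_\mu=\{t\in[0,H]:g_\mu(\boldsymbol x(t))\ge0\}$ and apply these operations along $\varphi$. This gives a set $D_\psi$ for each subformula $\psi$. By induction, $D_\psi$ agrees with the truth set of $\psi$ on $[0,H-\mathrm{hor}(\psi)]$. In particular, $\boldsymbol x$ satisfies $\varphi$ if and only if $0\in D_\varphi$.

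For each set $D$ produced in this recursion, we construct untimed formulas $A_0,\dots,A_{N-1}$ that do not depend on $\boldsymbol x$. A step may introduce fresh parameters and *side conditions*, which are untimed formulas required to hold. We maintain two properties.

- **(P1)** If the side conditions introduced so far hold, then $k+E_{A_k}\subseteq D$ for all $k$.
- **(P2)** The parameters can be chosen, in their order of introduction, so that the side conditions hold and $k+E_{A_k}=D\cap[k,k+1]$ for all $k$.

Formulas with index $k\ge N$ are $\bot$. In a formula for sheet $k$, the letter $t$ abbreviates $k+s$. Below, $A_k$ represents the argument $D$ (or $D_1$), $B_k$ represents $D_2$, and $C_k$ is the new formula.

*Case a): predicates and Boolean operators.* For $D_\mu$, use $\mu^k\wedge[t\le H]$. Apply $\wedge$ and $\vee$ sheet by sheet.

*Case b): $\mathsf F_{[a,a]}D=\mathsf G_{[a,a]}D$.* Here $a$ is an integer, and we put $C_k=A_{k+a}$. Both properties follow because $D\subseteq[0,N)$.

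*Case c): $\mathsf F_{[a,b]}D$ with $a<b$.* Let $J=\lceil N/(b-a)\rceil$ and introduce $\lambda_1,\dots,\lambda_{2J}$. Put
$$C_k=\bigvee_i\,[t+a\le\lambda_i\le t+b],$$
with one side condition for each $i$:
$$[\lambda_i\le-1]\ \vee\ \bigvee_k\top\,\mathsf U\,([t=\lambda_i]\wedge A_k).$$
These force every nonnegative $\lambda_i$ to lie in $D$, which gives (P1).

For (P2), cover $[0,N]$ by $J$ closed cells of length $b-a$. Let the parameters be the first and last points of $D$ in each cell, or $-1$ if the cell misses $D$. Suppose that a window $[t+a,t+b]$ meets $D$ inside some cell. The window has the same length as the cell, so it contains an endpoint of the cell. It therefore contains the first or the last point of $D$ in that cell.

*Case d): $\mathsf G_{[a,b]}D$ with $a<b$.* With the same $J$, introduce pairs $\lambda_i,\lambda_i'$ for $i\le J$. Put
$$C_k=\bigvee_i\big([\lambda_i\le t+a]\wedge[t+b\le\lambda_i']\big),$$
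with the side conditions
$$\bigwedge_k\mathsf G\big([t\le\lambda_i]\vee[t\ge\lambda_i']\vee A_k\big).$$
If $C_k$ is true at $s$, these give $(t+a,t+b)\subseteq D$. Since $D$ is closed, (P1) follows.

For (P2), note that $D$ has at most $J$ connected components of length at least $b-a$. Use their endpoints as the pairs, and set the unused parameters to $-1$.

*Case e): $D_1\mathsf UD_2$.* Introduce $\lambda_0,\dots,\lambda_{N-1}$ and put
$$C_k=(A_k\mathsf UB_k)\vee(\mathsf GA_k\wedge[\lambda_k\ge0]),$$
with the side conditions $[\lambda_k\le-1]\vee C_{k+1}$. We argue by descending induction on $k$. The first disjunct of $C_k$ supplies a witness within sheet $k$. The second gives $[t,k+1]\subseteq D_1$ and, through the side condition, $k+1\in D_1\mathsf UD_2$. This proves (P1).

For (P2), take $\lambda_k=0$ if $k+1\in D_1\mathsf UD_2$, and $\lambda_k=-1$ otherwise. The side condition holds by the induction hypothesis. A witness $t'\le k+1$ makes the first disjunct true, and a witness $t'>k+1$ makes the second true.

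Finally, let $\Phi$ be the conjunction of all side conditions and the sheet-$0$ formula for $D_\varphi$. Properties (P1) and (P2) give the two implications. Each of the $O(|\varphi|)$ steps adds $O(R)$ parameters and $O(NR)$ nodes. ∎

### B. Time codings and their relation to $\varphi$

An "until" under an "always" may call for new witnesses arbitrarily often. We therefore attach to each node a Lipschitz function rather than a list of switching times.

**Definition 3.** A *coding* $c=(\lambda,y)$ consists of $\lambda\in\Lambda$ and an $L$-Lipschitz function $y_\nu:[0,1]\to\mathbb R$ for each node $\nu$ of $\Phi$. We extend $y$ to Boolean combinations by $y_{A\wedge B}=\min\{y_A,y_B\}$ and $y_{A\vee B}=\max\{y_A,y_B\}$, and require the following.

- **(C1)** For each affine atom $\pi$: $y_\pi\le\gamma_\pi$.
- **(C2)** For $\nu=\mathsf GA$: $y_\nu\le y_A$, and $\dot y_\nu\ge0$ a.e.
- **(C3)** For $\nu=A\mathsf UB$: $y_\nu\le y_A$, $\dot y_\nu\ge0$ a.e. on $\{y_\nu>y_B\}$, and $y_\nu(1)\le y_B(1)$.
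- **(C4)** $y_\Phi(0)\ge0$.

A trajectory *respects* $c$ if $y_{\mu^k}(s)\le g_\mu(\boldsymbol x(k+s))$ for all $\mu$, $k$, and $s$.

**Theorem 1.** *Let Assumption 1 hold and let $\varphi$ be commensurate. A trajectory satisfies $\varphi$ if and only if it respects some coding. In that case the coding can be chosen with $y_{\mu^k}(s)=g_\mu(\boldsymbol x(k+s))$.*

*Proof.* Suppose that $\boldsymbol x$ respects $(\lambda,y)$. We show by induction that $y_\nu(s)\ge0$ implies $s\in E_\nu$. This is immediate for atoms and Boolean combinations. For $\nu=\mathsf GA$, (C2) gives $y_A(s')\ge y_\nu(s')\ge y_\nu(s)\ge0$ for all $s'\ge s$.

For $\nu=A\mathsf UB$, let $s'$ be the first point of $[s,1]$ with $y_\nu(s')\le y_B(s')$. It exists by continuity and the terminal condition in (C3). The function $y_\nu$ is nondecreasing on $[s,s']$. Hence $y_A\ge y_\nu\ge0$ on $[s,s']$, and $y_B(s')\ge0$. Thus $s\in E_\nu$. Now (C4) and Lemma 3 show that $\boldsymbol x$ satisfies $\varphi$.

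Conversely, let $\boldsymbol x$ satisfy $\varphi$, and take $\lambda$ from Lemma 3. Put $y_\pi=\gamma_\pi$ for atoms, and
$$y_{\mathsf GA}(s)=\min_{[s,1]}y_A,\qquad y_{A\mathsf UB}(s)=\max_{s'\in[s,1]}\min\Big\{y_B(s'),\ \min_{[s,s']}y_A\Big\}.$$
To check regularity, extend $y_A,y_B$ beyond $1$ as constants and write each time argument as $s+r$ with $r\ge0$. The new functions are then built from $L$-Lipschitz functions of $s$ by suprema and infima over ranges independent of $s$. They are therefore $L$-Lipschitz.

The extrema are attained, so $E_\nu=\{y_\nu\ge0\}$ by induction. This gives (C4). Conditions (C1), (C2), and the first and last parts of (C3) are immediate.

For the remaining part, let $\nu=A\mathsf UB$ and $y_\nu(s)>y_B(s)$. A maximizer $s'$ then satisfies $s'>s$. Using the same $s'$ shows that $y_\nu(s'')\ge y_\nu(s)$ for all $s''\in[s,s']$. Hence $\dot y_\nu(s)\ge0$ whenever this derivative exists. ∎

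### C. The root set

We now run all sheets and the coding simultaneously. The state is $z=(\tau,\lambda,\xi,\bar\xi,y)$. Here $\tau$ is a clock, and $\bar\xi_1,\dots,\bar\xi_{N-1}$ store the initial values of sheets $1,\dots,N-1$. The dynamics are
$$\dot\tau=1,\qquad\dot\lambda=0,\qquad\dot\xi_k=f(\xi_k,u_k),\qquad\dot{\bar\xi}_k=0,\qquad\dot y=v, \tag{4}$$
with input $(u_0,\dots,u_{N-1},v)\in U^N\times[-L,L]^m$.

Evaluate the atoms with $s=\tau$, and define
$$\ell(z,v)=\sum_\pi\langle y_\pi-\gamma_\pi\rangle+\sum_{\nu=\mathsf GA}\big(\langle y_\nu-y_A\rangle+v_\nu^-\big)+\sum_{\nu=A\mathsf UB}\big(\langle y_\nu-y_A\rangle+\langle y_\nu-y_B\rangle\,v_\nu^-\big),$$
$$\Psi(z)=\sum_{k=1}^{N-1}\big\langle\|\xi_{k-1}-\bar\xi_k\|\big\rangle+\sum_{\nu=A\mathsf UB}\langle y_\nu-y_B\rangle .$$
These functions are nonnegative, bounded, and Lipschitz, and $\ell$ is convex in $v$. By Lemma 2, their value function $W$ is the unique solution of (2) in the class stated there. Put
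$$Z(x_0)=\{z:\ \tau=0,\ \lambda\in\Lambda,\ \xi_0=x_0,\ \xi_k=\bar\xi_k\text{ for }k\ge1,\ y_\Phi\ge0\},$$
$$\mathbb X_{\rm root}=\{x_0:\ W(z,0)=0\text{ for some }z\in Z(x_0)\}. \tag{5}$$

**Proposition 1.** *The infimum defining $W$ is attained. The zero-cost solutions of (4) that start in $Z(x_0)$ correspond exactly to the pairs formed by a trajectory on $[0,N]$ from $x_0$ and a coding that it respects.*

*Proof.* Take a minimizing sequence $(z^j,v^j)$. By Lemma 1 and the Arzelà–Ascoli theorem, a subsequence of $z^j$ converges uniformly to a solution $z$ of (4), with $v^j\rightharpoonup v=\dot y$ in $L^2$. Since $\ell$ is Lipschitz, replacing $z^j$ by $z$ in the cost causes an error that tends to zero. The functional $v\mapsto\int\ell(z,v)$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. Thus $z$ is optimal.

The cost is zero exactly when every term of $\ell$ vanishes a.e. and every term of $\Psi$ vanishes at $s=1$. By continuity, the inequalities between states then hold for all $s$. These conditions amount to (C1)–(C3), the inequalities $y_{\mu^k}\le g_\mu(\xi_k)$, and the equalities $\xi_{k-1}(1)=\bar\xi_k=\xi_k(0)$. The equalities say that the sheets join into one trajectory. Condition (C4) is part of the definition of $Z(x_0)$. ∎

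### D. Design of the CBF

Fix a coding $c$. For $t\in[0,N]$, define
$$\theta_\mu(t)=\max_{k,s}\{y_{\mu^k}(s)-L|t-k-s|\},\qquad h(x,t)=\min_\mu\{g_\mu(x)-\theta_\mu(t)\}.$$
The function $\theta_\mu$ is the least $L$-Lipschitz function with $\theta_\mu(k+s)\ge y_{\mu^k}(s)$ for all $k,s$. Hence a trajectory respects $c$ exactly when $h(\boldsymbol x(t),t)\ge0$ on $[0,N]$.

The barrier is defined on the original state space by
$$\mathfrak b_c(x,t)=\max_{\boldsymbol x:\ \boldsymbol x(t)=x}\ \min_{t'\in[t,N]}h(\boldsymbol x(t'),t'). \tag{6}$$
The maximum is over trajectories of (1) and is attained by Lemma 1. Clearly $\mathfrak b_c\le h$.

The barrier is Lipschitz. To see this, let $\boldsymbol x_x^{\boldsymbol u}$ be the solution that starts from $x$ at time $0$. Since (1) is autonomous, (6) is a max–min over $\boldsymbol u$ and $r\in[0,N]$ of
$$h\big(\boldsymbol x_x^{\boldsymbol u}(\min\{r,N-t\}),\ \min\{t+r,N\}\big).$$
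These functions are uniformly Lipschitz in $(x,t)$ by Grönwall's inequality and the boundedness of $f$.

Put
$$D^+\mathfrak b_c(x,t;u)=\limsup_{\varepsilon\downarrow0}\frac{\mathfrak b_c(x+\varepsilon f(x,u),t+\varepsilon)-\mathfrak b_c(x,t)}{\varepsilon}.$$
Where $\mathfrak b_c$ is differentiable, this equals $\nabla_x\mathfrak b_c\cdot f+\partial_t\mathfrak b_c$. Because $\mathfrak b_c$ is Lipschitz, every trajectory satisfies
$$\tfrac{d}{dt}\mathfrak b_c(\boldsymbol x(t),t)=D^+\mathfrak b_c(\boldsymbol x(t),t;\boldsymbol u(t))\quad\text{for a.e. }t. \tag{7}$$

### E. The overall algorithm

Given $x_0$, find $z\in Z(x_0)$ with $W(z,0)=0$. Read a coding $c$ from an optimal solution of (4) starting at $z$. For a matrix $Q\succ0$ and a class $\mathcal K$ function $\alpha$, the online program is
$$\min_{u\in U}\ u^TQu\qquad\text{s.t.}\qquad D^+\mathfrak b_c(x,t;u)\ge-\alpha\big(\max\{\mathfrak b_c(x,t),0\}\big). \tag{8}$$
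Call a trajectory *admissible for $c$* if its input satisfies the constraint in (8) for a.e. $t\in[0,N)$.

**Theorem 2.** *Let Assumption 1 hold and let $\varphi$ be commensurate.*

1. *$\mathbb X_{\rm root}=\mathbb S_\varphi$. For every $x_0$ in this set, the procedure above yields a coding with $\mathfrak b_c(x_0,0)\ge0$.*
2. *For every coding, (8) has a solution at every $(x,t)\in\mathbb R^n\times[0,N)$, and an admissible trajectory exists from every initial state.*
3. *A trajectory from $x_0$ satisfies $\varphi$ if and only if it is admissible for some coding $c$ with $\mathfrak b_c(x_0,0)\ge0$.*

*Proof.* 1) The equality follows from Proposition 1 and Theorem 1. A zero-cost solution contains a trajectory from $x_0$ that respects $c$, so $\mathfrak b_c(x_0,0)\ge0$.

2\) Let $\hat{\boldsymbol x}$ attain the maximum in (6) at $(x,t)$. Its tail competes in (6) at every later time, so
$$\mathfrak b_c(\hat{\boldsymbol x}(t+\varepsilon),t+\varepsilon)\ge\mathfrak b_c(x,t). \tag{9}$$
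The quotient $(\hat{\boldsymbol x}(t+\varepsilon)-x)/\varepsilon$ is an average of velocities. It therefore lies within $O(\varepsilon)$ of the compact convex set $f(x,U)$. Along some sequence $\varepsilon\downarrow0$, it converges to $f(x,u)$ for some $u\in U$.

By (9) and the Lipschitz property, $D^+\mathfrak b_c(x,t;u)\ge0$, so $u$ is feasible. The constraint function is continuous in $u$, so the minimum in (8) is attained.

To construct an admissible trajectory, divide $[0,N]$ into $2^j$ equal intervals. On each interval, follow a trajectory that is optimal in (6) at its left endpoint. By (9), the barrier is nondecreasing along the grid points. By Lemma 1, a subsequence of these trajectories converges uniformly as $j\to\infty$. The barrier is nondecreasing along the limit, which is therefore admissible by (7).

3\) Let $\boldsymbol x$ be admissible, and let $\beta(t)=\mathfrak b_c(\boldsymbol x(t),t)$ satisfy $\beta(0)\ge0$. By (7) and (8), $\dot\beta\ge0$ a.e. on $\{\beta<0\}$. Hence $\beta\ge0$ throughout. Since $h\ge\mathfrak b_c$, the trajectory respects $c$, and it satisfies $\varphi$ by Theorem 1.

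Conversely, let $\boldsymbol x$ satisfy $\varphi$, and take the coding from the last sentence of Theorem 1. Then $\theta_\mu(t)=g_\mu(\boldsymbol x(t))$, so $h(\boldsymbol x(t),t)\equiv0$. It follows from (6) that $\mathfrak b_c(\boldsymbol x(t),t)\equiv0$. By (7), $\boldsymbol x$ is admissible. ∎

Theorem 2 needs no margin. The pointwise minimizer of (8) may be discontinuous, however, which is why the theorem concerns all trajectories that obey the constraint. With a positive margin, a standard tracking barrier gives a minimizer that is continuous in the state.

**Proposition 2.** *Suppose in addition that $f$ is affine in $u$, that $U$ is convex, and that $\varphi$ is satisfiable from $x_0$ with margin $\eta>0$. Then there is a barrier program with one affine constraint that is strictly feasible everywhere. Its minimizer is continuous in $x$ and measurable in $t$. Closed-loop solutions from $x_0$ exist, and all of them satisfy $\varphi$, even when negation is read strictly.*

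*Proof.* Apply Proposition 1 to the predicates $g_\mu-\eta$ to obtain a trajectory $\boldsymbol x^*$ with input $\boldsymbol u^*$. Let $\kappa>0$ be a Lipschitz constant for $f$ and for all $g_\mu$. Put
$$r(t)=\tfrac\eta\kappa e^{(\kappa+1)(t-N)},\qquad\mathfrak b(x,t)=r(t)^2-\|x-\boldsymbol x^*(t)\|^2 .$$
Minimize $u^TQu$ over $U$ subject to
$$2(\kappa+1)r^2-2(x-\boldsymbol x^*)^T\big(f(x,u)-f(\boldsymbol x^*,\boldsymbol u^*)\big)\ge-2\kappa|\mathfrak b| .$$
The left side is $\dot{\mathfrak b}$. At $u=\boldsymbol u^*(t)$ it is at least $2r^2+2\kappa\mathfrak b$, so the constraint is strictly feasible.

By Berge's maximum theorem, the unique minimizer depends continuously on the coefficients of the constraint. It is thus continuous in $x$ and measurable in $t$, and Carathéodory solutions exist. Along each of them $\mathfrak b>0$, so $\|\boldsymbol x-\boldsymbol x^*\|<\eta/\kappa$. Hence $g_\mu(\boldsymbol x^*(t))\ge\eta$ implies $g_\mu(\boldsymbol x(t))>0$. All operators are monotone in their arguments, which proves the claim. ∎

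**Remark 1 (Other formulas).** Suppose that $\varphi$ is not commensurate. Rewrite $\psi_1\mathsf U_{[a,a]}\psi_2$ as $\mathsf G_{[0,a]}\psi_1\wedge\mathsf F_{[a,a]}\psi_2$. Then replace every punctual operator by $\mathsf G_{[a,a+\varepsilon]}$. The resulting formula $\varphi_\varepsilon$ is commensurate and implies $\varphi$.

A time shift of at most $\varepsilon$ changes each predicate value by at most $L\varepsilon$. By induction, a trajectory that satisfies $\varphi$ with margin $|\varphi|L\varepsilon$ satisfies $\varphi_\varepsilon$. The method is therefore sound for all formulas, and it covers every initial state with a positive margin once $\varepsilon$ is small.

### F. Computational complexity

Equation (2) has state dimension
$$1+q+(2N-1)n+m=O\big(Nn+|\varphi|NR\big).$$
The numbers $N$ and $R$ compare the horizon with the time constants, and can be exponential in their binary length. The barrier (6) has the dimension of the original system. The offline equation is much larger than those in [4], and we make no claim of numerical efficiency for it.

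## IV. Case Studies

### A. Single integrator model

For a single integrator with convex predicates, the HJB equation can be replaced by finitely many convex feasibility problems. Predicates given by finite unions of closed convex sets are covered through disjunction. This includes the closed complement of a polytopic obstacle.

**Theorem 3.** *Let $\dot x=u$, with $U$ compact and convex. Let every predicate set be closed and convex, and let $\varphi$ be commensurate.*

1. *Every satisfying trajectory has a polygonal interpolant, with at most $N2^m$ segments on $[0,N]$, that is also a satisfying trajectory.*
2. *$\mathbb S_\varphi$ is a finite union of convex sets. It is a finite union of polyhedra if $U$ and the predicate sets are polyhedral, and it is semialgebraic if they are semialgebraic.*
3. *In both of these cases, if the defining coefficients and the time bounds are rational, then $\mathbb S_\varphi$ is computable and satisfiability from a rational $x_0$ is decidable.*

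The bound in 1) depends only on $\varphi$. The original trajectory may cross predicate boundaries infinitely often. The proof uses two lemmas about untimed formulas.

**Lemma 4.** *Let $\chi:[0,1]\to[0,1]$ be continuous, nondecreasing, and onto. If two families of closed truth sets satisfy $\chi(E_\pi)\subseteq E'_\pi$ for all atoms, then $\chi(E_\nu)\subseteq E'_\nu$ for all subformulas.*

*Proof.* Use induction on $\nu$, noting that $\chi([s,s'])=[\chi(s),\chi(s')]$ and $\chi(1)=1$. ∎

A *word* is a sequence $\omega=(\sigma_0,\dots,\sigma_M)$ of sets of atoms, with $M\ge1$. Given $0=s_0<\dots<s_M=1$, let $E^\omega_\pi$ consist of

- the points $s_i$ with $\pi\in\sigma_i$, and
- the intervals $[s_{i-1},s_i]$ with $\pi\in\sigma_{i-1}\cap\sigma_i$.

Call $\omega$ *accepting* if $\Phi$ holds for these truth sets. By Lemma 4, acceptance does not depend on the points $s_i$. It is decidable by evaluating the subformulas on the $M+1$ points and the $M$ open intervals.

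**Lemma 5 (Compression).** *Suppose that $\Phi$ holds for closed sets $E_\pi$. Then there are points $0=s_0<\dots<s_M=1$, with $M\le2^m$, such that the word given by $\sigma_i=\{\pi:s_i\in E_\pi\}$ is accepting.*

*Proof.* The *type* of $s$ is the set of subformulas true at $s$. It is determined by the nodes, so there are at most $2^m$ types.

Given $s_{i-1}<1$, choose a type $T_i$ that occurs in every interval $(s_{i-1},s_{i-1}+\varepsilon)$. Let $s_i$ be the supremum of the points of type $T_i$. Then $s_i>s_{i-1}$, and $T_i$ does not occur after $s_i$. The chosen types are therefore distinct, and the process reaches $1$ in at most $2^m$ steps. Since truth sets are closed, every formula in $T_i$ is true at both $s_{i-1}$ and $s_i$.

We prove the following by induction on $\nu$.

- **(A)** If $s_i\in E_\nu$, then $s_i\in E^\omega_\nu$.
- **(B)** If $\nu\in T_i$, then $[s_{i-1},s_i]\subseteq E^\omega_\nu$.

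Both statements hold for atoms, and both are preserved by $\wedge$ and $\vee$.

Let $\nu=\mathsf GA$ and $s_i\in E_\nu$. Then $s_i\in E_A$, and $A\in T_j$ for every $j>i$. Hence $[s_i,1]\subseteq E^\omega_A$, and so $[s_i,1]\subseteq E^\omega_\nu$. This proves (A). It also proves (B), because $\nu\in T_i$ implies $s_{i-1}\in E_\nu$.

Let $\nu=A\mathsf UB$. We use descending induction on $i$, proving (A) and then (B) for each index.

For (A), let $s_i\in E_\nu$, so that $s_i\in E_A$. If $s_i\in E_B$, then $s_i\in E^\omega_A\cap E^\omega_B\subseteq E^\omega_\nu$. Otherwise there is a witness $s'>s_i$, and $[s_i,s']\subseteq E_\nu$. Thus $i<M$ and $\nu\in T_{i+1}$, and (B) for $i+1$ gives $s_i\in E^\omega_\nu$.

For (B), let $\nu\in T_i$. Then $A\in T_i$ and $s_i\in E_\nu$. Hence $[s_{i-1},s_i]\subseteq E^\omega_A$ and, by (A), $s_i\in E^\omega_\nu$. Together these give $[s_{i-1},s_i]\subseteq E^\omega_\nu$.

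Applying (A) to $\Phi$ at $s_0$ completes the proof. ∎

*Proof of Theorem 3.* For a word $\omega$, let $P_\omega$ be the set of tuples $(\lambda,(s_i),(\xi_{k,i}))$ satisfying
$$\begin{gathered}
\lambda\in\Lambda,\qquad0=s_0\le\dots\le s_M=1,\\
\xi_{k,i}-\xi_{k,i-1}\in(s_i-s_{i-1})U,\qquad\xi_{k-1,M}=\xi_{k,0}\quad(k\ge1),\\
\text{every atom of }\sigma_i\text{ is true at }(s_i,\lambda,\xi_{0,i},\dots,\xi_{N-1,i}).
\end{gathered}$$
This set is convex. It is polyhedral or semialgebraic when the data are.

If $\boldsymbol x$ satisfies $\varphi$, Lemmas 3 and 5 give an accepting word with $M\le2^m$. The samples $\xi_{k,i}=\boldsymbol x(k+s_i)$ give a point of $P_\omega$, because averages of inputs lie in $U$.

Conversely, take any point of $P_\omega$ with $\omega$ accepting. Interpolate the points $\xi_{k,i}$ linearly at the times $k+s_i$. This defines a trajectory, since equal times force equal points. By convexity, every atom in $\sigma_{i-1}\cap\sigma_i$ is true on $[s_{i-1},s_i]$.

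Let $\chi$ be piecewise affine with $\chi(i/M)=s_i$. It maps each $E^\omega_\pi$, formed on the grid $i/M$, into the truth set of $\pi$ along this trajectory. By Lemma 4, $\Phi$ holds, and by Lemma 3 so does $\varphi$.

This proves 1). It also shows that
$$\mathbb S_\varphi=\bigcup_{\omega\text{ accepting},\ M\le2^m}\mathrm{proj}_{\xi_{0,0}}P_\omega .$$
Statements 2) and 3) follow by Fourier–Motzkin elimination in the polyhedral case and by real quantifier elimination [21] in the semialgebraic case. ∎

In particular, the exact satisfying set for the first case study of [4], which has discs as predicates and a box as input set, is a computable semialgebraic set.

### B. A task that needs exponentially many segments

The exponential growth in Theorem 3 cannot be avoided. For an integer $K\ge1$, consider a scalar integrator with $|u|\le6\cdot9^K$. Let $(c_0,c_1,c_2,c_3)=(0,3,0,3)$ and
$$\varphi_K=[x=0]\wedge\mathsf F_{[0,1]}[x=3]\wedge\mathsf G_{[0,K]}\bigwedge_{j=0}^3\Big([x\le j-\tfrac13]\vee[x\ge j+\tfrac13]\vee\mathsf F_{[1,1]}[x=c_j]\Big).$$

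This formula is satisfiable. Let $\zeta:[0,3]\to[0,3]$ equal $c_j$ within distance $\frac13$ of $j$, and be affine in between. It is $9$-Lipschitz, with $\zeta(0)=0$. On $[0,1]$, move from $0$ to $3$ and back at speed $6$. Then put $\boldsymbol x(t+1)=\zeta(\boldsymbol x(t))$ for $t\in[0,K]$.

On any satisfying trajectory, a passage between $0$ and $3$ during $[0,K]$ visits $0,1,2,3$ in this or the reverse order. It therefore forces three alternating passages one time unit later. There is a passage in $[0,1]$, so there are at least $3^K$ alternating passages in $[K,K+1]$. Every polygonal solution thus has at least $3^K$ segments, although $|\varphi_K|$ is constant and the horizon is $K+1$.

### C. Incommensurate punctual bounds

**Theorem 4.** *Let $\rho\in(0,1)$ be irrational, and consider $\dot x=u$ in $\mathbb R^4$ with $U=[-1,1]\times\{0\}\times\{-1\}\times\{-1\}$. There is a formula with polyhedral predicates, whose only punctual intervals are $[\rho,\rho]$ and $[1,1]$, such that $\mathbb S_\varphi$ is not semialgebraic.*

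*Proof.* Put $\mathrm{on}=[x_1\ge x_2]$ and $\mathrm{off}=[x_1\le0]$, and let
$$\begin{aligned}
\varphi={}&\mathrm{on}\ \wedge\ \mathsf G_{[0,1]}\big(\mathrm{off}\vee[x_4\le0]\vee\mathsf F_{[\rho,\rho]}\mathrm{on}\big)\\
&\wedge\ \mathsf G_{[0,\rho]}\big(\mathrm{on}\vee\mathsf F_{[1,1]}\mathrm{off}\big)\ \wedge\ \mathsf F_{[0,1]}\big(\mathrm{off}\wedge[x_3=0]\big).
\end{aligned}$$
From the initial state $(p,\varepsilon,\vartheta,\eta)$, we have $x_2\equiv\varepsilon$, $x_3=\vartheta-t$, and $x_4=\eta-t$.

Define $t_0=0$ and
$$t_{j+1}=\begin{cases}t_j+\rho,&t_j<1,\\ t_j-1,&t_j\ge1.\end{cases}$$
This is an orbit of an irrational rotation of $[0,1+\rho)$. Its points are distinct and dense, and $t_j$ is irrational for $j\ge1$.

For rational $\eta\in(0,1)$, let $J$ be the first index with $t_J\in[\eta,1]$. Then $t_J\in(\eta,1)$. Put $O_\eta=\{t_0,\dots,t_J\}\cap[0,1]$. We claim that, for $\vartheta\in[0,1]$,
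$$\big(\exists p\ \exists\varepsilon>0:\ (p,\varepsilon,\vartheta,\eta)\in\mathbb S_\varphi\big)\iff\vartheta\notin O_\eta. \tag{10}$$

Suppose that $\varphi$ is satisfied with $\varepsilon>0$. The first conjunct gives $x_1(t_0)\ge\varepsilon$. For $j<J$, either $t_j<\eta$ or $t_j>1$. The second conjunct in the first case, and the third in the other, show that $x_1(t_j)\ge\varepsilon$ implies $x_1(t_{j+1})\ge\varepsilon$. The last conjunct gives $x_1(\vartheta)\le0$. Hence $\vartheta\notin O_\eta$.

Conversely, let $\vartheta\notin O_\eta$, and put
$$x_1(t)=\max\Big\{0,\ \max_{j\le J}\big((j+1)\varepsilon-|t-t_j|\big)\Big\}.$$
This function is $1$-Lipschitz. It is positive exactly on the union of the intervals $I_j=\{t:|t-t_j|<(j+1)\varepsilon\}$. Choose $\varepsilon>0$ so small that no $I_j$ contains $\vartheta$ or $1$, and that $I_J\subset(\eta,1)$. The first and last conjuncts then hold. Moreover, for $j<J$,
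$$t\in I_j\ \Longrightarrow\ x_1(t+t_{j+1}-t_j)\ge\varepsilon. \tag{11}$$

If $t\in[0,\eta)$ and $x_1(t)>0$, then $t\in I_j$ for some $j<J$ with $t_j<1$. So (11) gives the second conjunct. If $t\in[0,\rho]$ and $x_1(t+1)>0$, then $t+1\in I_j$ for some $j<J$ with $t_j>1$. So (11) gives the third conjunct. This proves (10).

No $t_j$ equals $1$, so $J\to\infty$ as $\eta\uparrow1$. Of any two consecutive orbit points, at least one lies in $[0,1]$. Hence $|O_\eta|\to\infty$.

If $\mathbb S_\varphi$ were semialgebraic, the pairs $(\vartheta,\eta)$ with $\vartheta\in[0,1]$ for which the left side of (10) fails would form a semialgebraic set. The finite fibers of such a set have uniformly bounded cardinality, by cylindrical decomposition [21]. Its fibers over rational $\eta\in(0,1)$ are the sets $O_\eta$, which is a contradiction. ∎

After rescaling time, Theorems 3 and 4 give a dichotomy. Fix a set of permitted positive punctual bounds. All satisfying sets of single integrators with polyhedral data are finite unions of polyhedra if and only if any two permitted bounds have a rational ratio. In particular, Lemma 3 cannot hold for the formula of Theorem 4 with any sheet length.

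## V. Conclusions

Under Assumption 1, we have turned the sufficient condition of [4] into an exact characterization for all bounded-time STL formulas with closed predicates and commensurate punctual bounds. One HJB equation determines the satisfying set, and the online barrier program is always feasible. For single integrators with convex data the construction becomes finite, and commensurability is the exact condition for a polyhedral description. The sheets anticipate future inputs, so the argument does not cover adversarial disturbances. That case, and strict predicates at zero margin, are left for future work.
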